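\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}
\title{\bf\Large Convex regression without tuning the Lipschitz bound: sharp thresholds for the boundary effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex regression overfits near the boundary of the design domain, and the usual remedy is to bound the subgradients. Existing risk bounds deteriorate with a power of this bound, so it is normally tuned. This paper determines how large it may be. We consider a Lipschitz convex regression function, Gaussian noise and a random design on an arbitrary convex body in $\R^d$, $d\ge2$. We find an explicit exponent $\beta_d\ge1/d$ such that least squares with any bound $n^\beta$, $0<\beta<\beta_d$, has the same worst-case rate as when the Lipschitz constant is known, with no logarithmic loss. The exponent is sharp: for every $\beta>\beta_d$ we determine the slower rate on positively curved domains up to logarithms. The method also handles bounds that vary from point to point and have heavy tails. We use it to settle the behavior of the data-driven rule of Lin, Sun and Toh, which takes medians of difference quotients over $k$ nearest neighbors. At every nonconstant regression function this rule is inconsistent for $k<2d$ and has risk of order $n^{-1/d}$ for $k\in\{2d,2d+1\}$. For $k\ge2d+2$ it attains the known-constant rate, up to logarithms if $d=4$. In dimensions two and three this is the minimax rate.
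\end{abstract}

\section{Introduction}

Least squares estimation of a convex function goes back to Hildreth \cite{H}. It is used for production functions, option prices and value functions, and much of its appeal is that no bandwidth has to be chosen. The estimator is consistent in the interior of the domain \cite{SS,LG}. At the boundary, however, it can be inconsistent and have unbounded subgradients \cite{GS,LDLK}. The standard response is to impose a Lipschitz bound \cite{Lim,BGS,MCIS}, which brings back a tuning parameter.

Let $\Omega\subset\R^d$, $d\ge2$, be a convex body, and let $P$ be a distribution on $\Omega$ whose density lies between two positive constants. We observe
\begin{equation}\label{model}
Y_i=\psi(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $X_i\sim P$ and $\varepsilon_i\sim N(0,1)$ are all independent, $\sigma>0$, and $\psi$ is convex and $L_0$-Lipschitz for an unknown $L_0\ge1$. Given bounds $L_1,\dots,L_n$, one solves
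\begin{equation}\label{QP}\tag{P}
\min_{\theta,\xi}\Big\{\sum_{i=1}^n(\theta_i-Y_i)^2\ \Big|\ \theta_i\ge\theta_j+\langle\xi_j,X_i-X_j\rangle,\ |\xi_i|\le L_i,\ 1\le i,j\le n\Big\}
\end{equation}
and predicts with $\hat\psi(x)=\max_j\{\hat\theta_j+\langle\hat\xi_j,x-X_j\rangle\}$. If all $L_i$ equal $L$, then $\hat\psi$ minimizes the residual sum of squares over the $L$-Lipschitz convex functions. We call any such minimizer a \emph{least squares estimator with bound $L$}. The loss is $\int(\hat\psi-\psi)^2dP$, and the risk is its expectation.

For a fixed bound $L\ge L_0$ the worst-case risk is well understood. After the work of \cite{Lim,BGS,KGGS}, Wang \cite{W} showed that its exact order is
\begin{equation}\label{rn}
r_n=n^{-4/(d+4)}\ \ (d\le3),\qquad r_n=\sqrt{(\log n)/n}\ \ (d=4),\qquad r_n=n^{-2/d}\ \ (d\ge5).
\end{equation}
This is the minimax rate for $d\le3$. These analyses use the complexity of the whole fitting class, so their bounds grow with a power of $L$. Bounding the values instead of the slopes leads to a harder problem: on a ball the minimax rate for bounded convex functions is $n^{-2/(d+1)}$ \cite{HW,KDR}. Cheng and Zhang \cite{CZ} showed that a strip along one face of a cube can also account for the whole order of the risk of bounded least squares. As for an unknown $L_0$, Mazumder et al.\ \cite{MCIS} select $L$ by cross-validation, which requires solving many instances of \eqref{QP}. Bal\'azs \cite{B} adapts to $L_0$ with a different estimator, at the slower rate of Lipschitz regression.

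Lin, Sun and Toh \cite{LST} developed a fast solver for \eqref{QP} and proposed a rule that needs only one solve. With $\mathcal N(i)$ indexing the $k$ nearest neighbors of $X_i$ among the other design points, they set
\begin{equation}\label{rule}
L_i=\operatorname{median}\Big\{\frac{|Y_i-Y_j|}{|X_i-X_j|}\ \Big|\ j\in\mathcal N(i)\Big\}.
\end{equation}
Their examples, with $k=5$ and $d\le2$, show smaller errors near the boundary. We are not aware of any analysis of this rule, and the existing theory does not explain why it should work. The numerators in \eqref{rule} are dominated by noise, so a typical $L_i$ is of order $n^{1/d}$ and does not estimate $L_0$ at all. This raises the general question of how much a Lipschitz bound may exceed the truth before it stops controlling the boundary effect.

To state the answer, put
\begin{equation}\label{bn}
h_n=n^{-2/(d+1)},\qquad \gamma=\min\Big\{\frac{2(d-1)}{d+5},\frac{d+2}{2d+1}\Big\},\qquad b_n(L)=h_n\big\{(Lh_n)^\gamma+(Lh_n)^2\big\}.
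\end{equation}
The sequences $b_n(n^\beta)$ and $r_n$ have the same polynomial order exactly when $\beta$ equals
\begin{equation}\label{beta}
\beta_d=\frac{d+2}{(d-1)(d+4)}\quad(d\le4),\qquad \beta_d=\frac{2(d-1)}{d(d+2)}\quad(d\ge4).
\end{equation}
Thus $\beta_2=2/3$, $\beta_3=5/14$, $\beta_4=1/4$ and $\beta_5=8/35$. We always have $\beta_d\ge1/d$, with equality only for $d=4$. The paper makes three contributions.
\begin{itemize}
\item[1] On every convex body, the risk with bound $L\ge L_0$ is at most $Cr_n+(\log n)^Cb_n(L)$, where $C$ does not depend on $L$ (Theorem \ref{thm:upper}). Hence a bound $n^\beta$ with $0<\beta<\beta_d$ costs nothing in the rate.
\item[2] On every positively curved body, at every $\psi$ and for every $\beta>\beta_d$, the term $b_n(n^\beta)$ is attained up to logarithms (Theorem \ref{thm:lower}). It is attained by all minimizers if $\beta<2/(d+1)$, and by some minimizer otherwise.
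\item[3] The rule \eqref{rule} has two sharp thresholds (Theorem \ref{thm:rule}). It is consistent if and only if $k\ge2d$. Its risk is $O(r_n)$, up to logarithms when $d=4$, if and only if $k\ge2d+2$. In particular, the choice $k=5$ is inconsistent in every dimension $d\ge3$.
\end{itemize}

The main idea is to split a candidate fit by the size of its slopes. A convex function close to $\psi$ can be steep only at a few design points near the boundary, and convex functions restricted to a boundary layer have small entropy. Section \ref{sec:compare} compares empirical and population errors. Section \ref{sec:noise} carries out the splitting. Section \ref{sec:common} treats a common bound $L$, and Section \ref{sec:rule} treats the rule \eqref{rule}. Section \ref{sec:end} concludes.

\paragraph{Notation.} We write $|\cdot|$ for Euclidean norm and for volume, and $B(x,t)$ for a ball. The empirical measure of the design is $P_n$, and $\|\cdot\|$ and $\|\cdot\|_n$ are the norms of $L^2(P)$ and $L^2(P_n)$. Put $J(f)=n^{-1}\sum_i(Y_i-f(X_i))^2$ and $Z(u)=n^{-1}\sum_i\varepsilon_iu(X_i)$, so that
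\begin{equation}\label{basic}
J(\psi)-J(f)=2\sigma Z(f-\psi)-\|f-\psi\|_n^2 .
\end{equation}
Expectation given the design is $\E_\varepsilon$. Positive constants $c,C$ depend only on $\Omega$, the density bounds, $\sigma$ and $L_0$, and on $\beta$ or $k$ where these appear. The letter $\ell$ stands for a factor $(\log n)^C$. All three may change from line to line, and $n$ is always sufficiently large. We put $v=(\log n)^2/n$.

After translations, $B(0,r)\subset\Omega\subset B(0,R)$ and $\psi(0)=0$. We extend $\psi$ to a convex $L_0$-Lipschitz function on $\R^d$, and $\psi_x$ denotes a supporting affine function at $x$. The \emph{depth} $\rho(x)=1-\min\{t\ge0\mid x\in t\Omega\}$ is concave, and $B(x,r\rho(x))\subset\Omega$ for $x\in\Omega$. We write $\rho_i=\rho(X_i)$. In the coordinates $x=(1-\rho)\omega$, $\omega\in\partial\Omega$, Lebesgue measure is $(1-\rho)^{d-1}d\rho\,\mu(d\omega)$ for a finite measure $\mu$. For chaining, Gaussian concentration and the Efron--Stein inequality we refer to \cite{BLM}.

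\section{A comparison between the fitting error and the prediction error}\label{sec:compare}

The functions that we must control are not uniformly bounded, so we compare $\|\cdot\|$ with $\|\cdot\|_n$ by a geometric argument.

\subsection{Cells adapted to the boundary}

For a concave function $D\ge0$ on $\Omega$, define
\[
S_D(x)=\{z\mid x\pm z\in\Omega,\ |z|\le D(x)\},\qquad G_D=\{x\in\Omega\mid |S_D(x)|\ge v\},\qquad G=G_{\sqrt\rho}.
\]
The sets $x+S_D(x)$ are truncated Macbeath regions; see \cite{BL} for the classical ones. For $t\in[0,1]$ we have $S_D(tx+(1-t)y)\supset tS_D(x)+(1-t)S_D(y)$. Hence $G_D$ is convex by the Brunn--Minkowski inequality. Since every $S_D(y)$ contains $0$, the same inclusion gives, one after another,
\begin{equation}\label{engulf}
y\in x+\tfrac13S_D(x)\ \Longrightarrow\ S_D(y)\supset\tfrac23S_D(x),\quad x\in y+\tfrac12S_D(y),\quad S_D(x)\supset\tfrac12S_D(y).
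\end{equation}

\begin{lemma}\label{lem:G}
We have $P(\Omega\setminus G)\le\ell h_n$ and $\int_{\Omega\setminus G}\rho^2dP\le\ell h_n^3$. Moreover, $G\cap\{\rho\ge n^{-1/d}\}\subset G_{D_1}$ for a constant function $D_1=Cn^{-1/d}(\log n)^2$.
\end{lemma}
\begin{proof}
By \cite[Theorems 2.1.1 and 2.5.1, Proposition 2.3.2]{NN}, $\Omega$ has a self-concordant barrier $F$. This is a smooth strictly convex function on ${\rm int}\,\Omega$ such that $x+z\in\Omega$ whenever $\langle z,\nabla^2F(x)z\rangle<1$, and $\langle\nabla F(x),y-x\rangle\le C$ for all $y\in\Omega$.

Let $F_h(x)=F(x)+|x|^2/(2h)$. If $\rho(x)\ge h$, then $|\nabla F_h(x)|\le C/h$, and the ellipsoid $\{z\mid\langle z,\nabla^2F_h(x)z\rangle<1\}$ lies in $S_{\sqrt\rho}(x)$. If also $x\notin G$, it follows that $\det\nabla^2F_h(x)\ge cv^{-2}$. Since $\nabla F_h$ is injective, a change of variables gives
\[
P\{x\notin G,\ \rho(x)\ge h\}\le Cv^2h^{-d}.
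\]
Taking $h=\bar h:=v^{2/(d+1)}$ yields $P(\Omega\setminus G)\le C\bar h$, and then
\[
\int_{\Omega\setminus G}\rho^2dP\le C\bar h^3+C\int_{\bar h}^1v^2h^{1-d}dh\le C\bar h^3\log n .
\]

Now let $x\in G$ with $\rho(x)\ge n^{-1/d}$. If $S_{\sqrt\rho}(x)\subset B(0,D_1)$, then $S_{D_1}(x)\supset S_{\sqrt\rho}(x)$. Otherwise $S_{D_1}(x)$ contains a segment of length $2D_1$ and the ball $B(0,rn^{-1/d})$, so its volume is at least $cD_1n^{-(d-1)/d}\ge v$.
\end{proof}

Let $\mathcal E$ be the event that
\begin{align}
&cP(K)-\frac{C\log n}n\le P_n(K)\le CP(K)+\frac{C\log n}n\quad\text{for all convex }K\subset\Omega,\label{E1}\\
&P_n\{\rho\le h\}\le Ch\quad\text{for all }h\ge h_n,\qquad P_n(\Omega\setminus G)\le\ell h_n.\label{E2}
\end{align}
With suitable constants, $\Prb(\mathcal E)\ge1-n^{-10}$. Indeed, the relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL} give \eqref{E1} for all ellipsoids, and John's theorem places $K$ between two ellipsoids of comparable volume. Chernoff's bound over dyadic $h$, together with Lemma \ref{lem:G}, gives \eqref{E2}.

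\subsection{Comparison of the two norms}

\begin{lemma}\label{lem:local}
Let $E$ be an ellipsoid centered at $0$ and let $g$ be convex on $x+E$. Suppose that a measure $\nu$ gives mass at least $p>0$ to every translate of $E/8$ contained in $x+E$. Then $|g|\le5(p^{-1}\int_{x+E}g^2d\nu)^{1/2}$ on $x+E/2$.
\end{lemma}
\begin{proof}
We may assume that $x+E=B(0,1)$. Let $s^2=p^{-1}\int_Eg^2d\nu$. Every ball of radius $1/8$ in $E$ contains a point where $|g|\le s$. The convex hull of these points has support function at least $3/4$, so $g\le s$ on $E/2$. Choose such a point $y_0\in E/8$. For $y\in E/2$, the point $y'=(3y_0-y)/2$ lies in $E/2$, and convexity gives $g(y)\ge3g(y_0)-2g(y')\ge-5s$.
\end{proof}

For a convex function $f$ on $\Omega$, define
\[
M_D(x)=\sup_{z\in S_D(x)/(6\sqrt d)}|f-\psi_x|(x+z),\qquad e_D(x)=\sup_{|z|\le D(x)}(\psi-\psi_x)(x+z).
\]
Note that $|f-\psi|\le M_D$ and $0\le e_D\le2L_0D$.

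\begin{lemma}\label{lem:max}
On $\mathcal E$, let $\nu\in\{P,P_n\}$, and let $\nu'$ be any measure that satisfies the upper bound in \eqref{E1} in place of $P_n$. Then, with $C$ independent of $D$ and of the convex function $f$,
\[
\int_{G_D}(M_D-Ce_D)_+^2\,d\nu'\le C\int(f-\psi)^2d\nu .
\]
\end{lemma}
\begin{proof}
Write $S=S_D$. For $x\in G_D$, John's theorem gives an ellipsoid $E$ with $E\subset S(x)/3\subset\sqrt dE$. By \eqref{E1}, the $\nu$-masses of $x+E$ and of the translates of $E/8$ inside it are comparable to $|S(x)|$. Lemma \ref{lem:local}, applied to $f-\psi_x$, gives
\[
(M_D(x)-Ce_D(x))_+^2\le\frac C{|S(x)|}\int_{x+S(x)/3}(f-\psi)^2d\nu .
\]
Fix $y$ and consider the points $x\in G_D$ with $y\in x+S(x)/3$. By \eqref{engulf} they lie in $y+S(y)/2$ and satisfy $|S(x)|\ge2^{-d}|S(y)|$. If there is any such point, then $|S(y)|\ge(2/3)^dv$, and therefore $\nu'(y+S(y)/2)\le C|S(y)|$. The $\nu'$-integral of $1/|S(x)|$ over these points is thus at most $C$. Fubini's theorem completes the proof.
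\end{proof}

We also need to pass from an inner region to all of $\Omega$. Let $u$ be Lipschitz and let $s:\partial\Omega\to[0,1/4]$ be measurable. Comparing the values of $u$ at depths $\rho<s(\omega)$ and $\rho+s(\omega)$ on each ray gives
\begin{equation}\label{ray}
\|u\|^2\le C\int_{\{\rho\ge s(\omega)\}}u^2dP+C\Lip(u)^2\int s^3d\mu .
\end{equation}
The convex set $G$ contains $\{\rho\ge1/4\}$. Up to a null set it therefore equals $\{\rho\ge s_G(\omega)\}$ for some $s_G\le1/4$, and $\int s_G^3d\mu\le\ell h_n^3$ by Lemma \ref{lem:G}.

\begin{proposition}\label{prop:compare}
On $\mathcal E$, every Lipschitz convex function $f$ on $\Omega$ satisfies
\begin{align}
\int_G(f-\psi)^2dP&\le C\|f-\psi\|_n^2+Cn^{-2/d},\label{onG}\\
\|f-\psi\|^2&\le C\|f-\psi\|_n^2+Cn^{-2/d}+\ell\,(1+\Lip(f))^2h_n^3.\label{onOmega}
\end{align}
\end{proposition}
\begin{proof}
We apply Lemma \ref{lem:max} with $\nu=P_n$ and $\nu'=P$. On $G\cap\{\rho<n^{-1/d}\}$ take $D=\sqrt\rho$. The integral of $e_D^2\le C\rho$ over this set is at most $Cn^{-2/d}$.

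On the rest of $G$ take $D=D_1$, as Lemma \ref{lem:G} allows. Let $z_1,\dots,z_d$ be the coordinate vectors scaled to length $\sqrt dD_1$. The convex hull of the $\pm z_j$ contains $B(0,D_1)$, and $\psi-\psi_x$ is convex and nonnegative. Hence
\[
e_{D_1}(x)\le\sum_{j=1}^d\{\psi(x+z_j)-2\psi(x)+\psi(x-z_j)\}.
\]
The integral of the $j$th term over any segment parallel to $z_j$ telescopes and is at most $2L_0|z_j|^2$. Thus $\int e_{D_1}^2dP\le CD_1^3=o(n^{-2/d})$. This proves \eqref{onG}, and \eqref{onOmega} follows from \eqref{ray} with $s=s_G$.
\end{proof}

\section{A bound on the fitting error under pointwise gradient constraints}\label{sec:noise}

\subsection{Entropy on a boundary layer}

Bounded Lipschitz convex functions on $\Omega$ have sup-norm entropy $O(\eta^{-d/2})$ at precision $\eta$ \cite{Br}. The next lemma gains a factor $\sqrt h$ on a layer of depth $h$, up to logarithms. The use of nets in a dual space is borrowed from polytope approximation; see \cite{AFM}.

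\begin{lemma}\label{lem:entropy}
Let $0<h\le1/2$ and $0<t\le1$. The convex functions on $\Omega$ with $|f|\le1$ and $\Lip(f)\le1$ have a cover of radius $th$, in the sup norm on $\{\rho\le h\}$, whose log-cardinality is at most $Ch^{-(d-1)/2}t^{-d/2}\log^2(2/(th))$.
\end{lemma}
\begin{proof}
Put $\eta=th$, $N=h^{-(d-1)/2}t^{-d/2}$ and $Q(y)=|y|^2/2+(2h-\rho(y))_+^2/(2h)$. Fix $x\in\Omega$ with $\rho(x)\le h$, and let $a=2-\rho(x)/h\in[1,2]$. Let $u$ be a subgradient of $-\rho$ at $x$, so that $1/R\le|u|\le1/r$. For all $w\in\R^d$ and $b\ge0$,
\[
Q(y)\ge\langle w,y\rangle-\tfrac12|w|^2+b\{ah+\langle u,y-x\rangle\}-\tfrac12b^2h .
\]
At $y=x$ the gap is $|w-x|^2/2+h(a-b)^2/2$. This is at most $\eta$ if $|w-x|\le\sqrt\eta$ and $|b-a|\le\sqrt t$. Add a supporting affine function of $f$ at $x$ with slope $\xi$, $|\xi|\le1$. We find that every vector in
\[
\xi+x+au+B(0,\sqrt\eta)+[-\sqrt t,\sqrt t]\,u
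\]
is the slope of an affine minorant of $f+Q$ on $\Omega$ that comes within $\eta$ of $f+Q$ at $x$. This convex set lies in a fixed ball and has volume at least $c\eta^{(d-1)/2}\sqrt t=c/N$.

By John's theorem and the $\epsilon$-net theorem for ellipsoids \cite{HaW}, there is a set $\Pi$ of at most $CN\log(2N)$ points in that ball which meets all its convex subsets of volume $c/N$. Hence, on $\{\rho\le h\}$, the function $f+Q$ is within $\eta$ of
\[
\max_{p\in\Pi}\Big\{\langle p,x\rangle-\sup_{y\in\Omega}\big(\langle p,y\rangle-f(y)-Q(y)\big)\Big\}.
\]
Neither $\Pi$ nor $Q$ depends on $f$, and the intercepts are bounded by $C$. Rounding them to multiples of $\eta$ gives a cover of radius $2\eta$ and cardinality $(C/\eta)^{\#\Pi}$. Finally, replace $t$ by $t/2$.
\end{proof}

\subsection{Splitting a fit by the size of its slopes}

Let $\bar L_1,\dots,\bar L_n\ge L_0$ be finite numbers that may depend on the design. Let $\mathcal F$ be the class of Lipschitz convex functions on $\Omega$ that have, at each $X_i$, a subgradient of norm at most $\bar L_i$. This class is convex and contains $\psi$. Let $\Lambda\ge1$ be the smallest number such that
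\begin{equation}\label{Lambda}
\sum_{\rho_i\le h}\bar L_i^2\le nh\Lambda^2\quad\text{for all }h\ge h_n,\qquad \sum_{X_i\notin G}\rho_i^2\bar L_i^2\le nh_n^3\Lambda^2 .
\end{equation}
Put $\kappa=\min\{1/2,2/d\}$ and $\zeta=(\kappa(d+1)-1)/3$. Then $0<\zeta\le1/2$ and $\gamma=2\zeta/(1+\zeta)$. Define
\[
W(\delta)=\E_\varepsilon\sup\{Z(f-\psi)\mid f\in\mathcal F,\ \|f-\psi\|_n\le\delta\}.
\]

We use the following known facts about the class $\mathcal B$ of convex functions on $\Omega$ whose absolute values and Lipschitz constants are bounded by a fixed large constant. For $d\le3$, the entropy bound of \cite{Br} and chaining give, for every design,
\begin{equation}\label{low}
\E_\varepsilon\sup\{Z(g-\psi)\mid g\in\mathcal B,\ \|g-\psi\|_n\le C\delta\}\le W_0(\delta):=C\delta^{1-d/4}n^{-1/2}.
\end{equation}
For $d\ge4$ we instead put $W_0(\delta)=W_0:=2\E_\varepsilon\sup_{g\in\mathcal B}|Z(g)|$. Chaining gives $W_0\le Cn^{-2/d}\log n$ for every design, and $\E W_0\le Cr_n$ by \cite[(3.7)]{W}.

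\begin{proposition}\label{prop:noise}
There is a constant $K$ such that on $\mathcal E$, for $\sqrt{Kr_n}\le\delta\le1/8$,
\[
W(\delta)\le W_0(\delta)+\ell\,\delta\sqrt{h_n}\,\min\{1,\Lambda h_n^{3/2}/\delta\}^\zeta .
\]
\end{proposition}
\begin{proof}
Let $f\in\mathcal F$ with $\|f-\psi\|_n\le\delta$. Note that $\delta\ge\sqrt Kn^{-1/d}$.

\emph{Step 1. Steep points.} Lemma \ref{lem:local}, applied to balls of radius $r/8$, gives $|f|\le C$ on $\frac78\Omega$. Hence the subgradients of $f$ on $\frac34\Omega$ are bounded by $C$, and $f\ge-C$ on $\Omega$. Consider the Lipschitz envelope
\[
f_\lambda(x)=\inf_{y\in\Omega}\{f(y)+\lambda|x-y|\},\qquad\lambda\ge\lambda_0,
\]
where $\lambda_0$ is a large constant. It is convex, $\lambda$-Lipschitz, nondecreasing in $\lambda$ and at most $f$. It equals $f$ wherever $f$ has a subgradient of norm at most $\lambda$. In particular $f_\lambda=f$ on $\frac34\Omega$, and $|f_\lambda|\le C\lambda$.

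Call an interior point $x$ \emph{$\lambda$-steep} if $f(x)>f_\lambda(x)$. Then $\rho(x)<1/4$, and every subgradient $\xi$ at $x$ has $|\xi|>\lambda$. The subgradient inequality at the point $r\xi/(2|\xi|)$ gives $f(x)+r|\xi|/2-\langle\xi,x\rangle\le C$. Therefore
\begin{equation}\label{radial}
\langle\xi,x\rangle\ge r\lambda/4 .
\end{equation}

\emph{Step 2. The part with bounded slope.} Let $s(\omega)$ be the supremum of the depths of the $\lambda_0$-steep points on the ray to $\omega$, or $0$ if there are none. By \eqref{radial} and convexity, $f-\psi$ increases outward at rate at least one along $\{\rho<s(\omega)\}$. Thus the integral of $(f-\psi)^2$ over the depths between $s_G(\omega)$ and $s(\omega)$ is at least $(s(\omega)-s_G(\omega))_+^3/12$. By \eqref{onG},
\[
\int\max\{s,s_G\}^3d\mu\le C\delta^2+\ell h_n^3\le C\delta^2 .
\]
Let $u=f_{\lambda_0}-\psi$. Since $u=f-\psi$ at depths greater than $s$, \eqref{ray} and \eqref{onG} give $\|u\|\le C\delta$.

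Now compare $u(X_i)^2$ with the average of $u^2$ over $\Omega\cap B(X_i,v^{1/d})$. These sets have volume at least $cv$, and by \eqref{E1} each point lies in at most $Cnv$ of them. So $\|u\|_n\le C(\delta+v^{1/d})$. This is at most $C\delta$ for $d\le3$ and at most $\ell\delta$ for all $d$. Hence $u$ contributes at most $W_0(\delta)$ to $W(\delta)$, and
\begin{equation}\label{rest}
\|f-f_{\lambda_0}\|_n\le\ell\delta .
\end{equation}

\emph{Step 3. Counting steep design points.} Let $h_*=\max\{h_n,(\delta/\Lambda)^{2/3}\}\le1/4$. If $\delta<\Lambda h_n^{3/2}$, discard the indices with $X_i\notin G$ or $\rho_i\le2h_n$. By \eqref{E2}, \eqref{rest} and the Cauchy--Schwarz inequality, they contribute at most $\ell\delta\sqrt{h_n}$ to $\E_\varepsilon\sup Z(f-f_{\lambda_0})$, which is allowed. If $\delta\ge\Lambda h_n^{3/2}$, discard nothing.

Divide the remaining indices into $I_{h_*}=\{i\mid\rho_i\le2h_*\}$ and $I_h=\{i\mid h<\rho_i\le2h\}$ for $h=2h_*,4h_*,\dots$. Let $N(\lambda,h)$ be the number of $\lambda$-steep points with index in $I_h$. By \eqref{E2}, $N(\lambda,h)\le Cnh$. We claim that also
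\begin{equation}\label{count}
N(\lambda,h)\le Cn\delta^2/(\lambda h)^2 .
\end{equation}

A $\lambda$-steep design point has $\bar L_i>\lambda$. If $I_{h_*}$ has not been discarded, then $\Lambda^2h_*^3=\delta^2$, and the first condition in \eqref{Lambda} gives \eqref{count} for $h=h_*$. If $\lambda^2h^3\le\delta^2$, then \eqref{count} follows from $N(\lambda,h)\le Cnh$. So let $h>h_*$ and $\lambda^2h^3>\delta^2$. Steep points outside $G$ remain only when $\delta\ge\Lambda h_n^{3/2}$, and then the second condition in \eqref{Lambda} bounds their number by $n\delta^2/(\lambda h)^2$.

For the steep points $X_i\in G$, take $D=c_0\lambda\rho$ with a small constant $c_0$. The constants $\lambda_0$ and $K$ are chosen after $c_0$. If $\rho_i\ge n^{-1/d}$, then $D(X_i)\ge c_0\delta^{2/3}\ge D_1$. If $\rho_i<n^{-1/d}$, then $\lambda\sqrt{\rho_i}\ge\delta/\rho_i\ge\sqrt K$, so $D(X_i)\ge\sqrt{\rho_i}$. In both cases $X_i\in G_D$.

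The vector $\rho_iX_i$ belongs to $S_D(X_i)$ when $c_0\lambda_0\ge R$. By \eqref{radial}, moving from $X_i$ by $\rho_iX_i/(6\sqrt d)$ increases $f$ by at least $r\lambda\rho_i/(24\sqrt d)$, while $\psi_{X_i}$ changes by at most $L_0R\rho_i$. Hence $M_D(X_i)\ge c_1\lambda\rho_i$, with $c_1$ independent of $c_0$. Since $e_D\le2L_0c_0\lambda\rho$, a small $c_0$ gives $(M_D-Ce_D)(X_i)\ge c_1\lambda h/2$. Lemma \ref{lem:max} with $\nu=\nu'=P_n$ now proves \eqref{count}.

\emph{Step 4. Chaining in each layer.} By \eqref{count}, no remaining point is $\lambda$-steep for $\lambda\ge n^2$. On the remaining indices, $f-f_{\lambda_0}$ is therefore a sum of $O(\log^2n)$ vectors
\[
g_{\lambda,h}=(f_{2\lambda}-f_\lambda)1_{I_h},\qquad\lambda=\lambda_0,2\lambda_0,\dots,\quad h\le1/4 .
\]
Fix $\lambda$ and $h$, and let $f$ vary. Each such vector is supported on $\lambda$-steep points and has norm $\|\cdot\|_n$ at most $\ell\delta$ by \eqref{rest}. By Lemma \ref{lem:entropy}, for $1/n\le t\le1$ the family has an internal sup-norm cover of radius $t\lambda h$ and log-cardinality at most $\ell h^{-(d-1)/2}t^{-d/2}$.

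Suppose that two members $g,g'$ are within $t\lambda h$ in the sup norm. By \eqref{count}, and by the geometric mean of our two bounds on $N(\lambda,h)$,
\[
\|g-g'\|_n\le Ct\delta,\qquad |Z(g-g')|\le Ct\delta\sqrt h\,\max_i|\varepsilon_i| .
\]
Let $m=nh^{(d+1)/2}\in[1,n]$. Chain through these covers from $t=1$ down to $\tau=m^{-2/d}$, and use the second inequality for the remainder. This gives
\[
\E_\varepsilon\sup_fZ(g_{\lambda,h})\le\ell\delta\sqrt h\Big\{\tau+m^{-1/2}\Big(1+\int_\tau^1t^{-d/4}dt\Big)\Big\}\le\ell\delta\sqrt h\,m^{-\kappa}=\ell\delta\sqrt{h_n}\Big(\frac{h_n}h\Big)^{3\zeta/2}.
\]
The last expression is largest at $h=h_*$, where $(h_n/h_*)^{3/2}=\min\{1,\Lambda h_n^{3/2}/\delta\}$. Summing over $\lambda$ and $h$ completes the proof.
\end{proof}

The resulting error bound depends on the pointwise constraints only through their second moments.

\begin{theorem}\label{thm:fit}
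Suppose that $\E[\bar L_i^2\mid X_i]\le L^2$ for all $i$. Then
\[
\E\sup\{\|f-\psi\|_n^2\mid f\in\mathcal F,\ J(f)\le J(\psi)\}\le Cr_n+\ell\,h_n(Lh_n)^\gamma .
\]
\end{theorem}
\begin{proof}
Condition on a design in $\mathcal E$, and set
\[
\delta^2=C(r_n+W_01_{d\ge4})+\ell h_n\min\{1,\Lambda h_n\}^\gamma .
\]
This tends to zero uniformly in the design. For large enough $C$ and $\ell$, Proposition \ref{prop:noise} gives $W(\delta)\le\delta^2/(4\sigma)$.

Suppose that some $f\in\mathcal F$ has $J(f)\le J(\psi)$ and $\|f-\psi\|_n>\delta$. A convex combination $\tilde f$ of $f$ and $\psi$ then has $J(\tilde f)\le J(\psi)$ and $\|\tilde f-\psi\|_n=\delta$. By \eqref{basic}, $Z(\tilde f-\psi)\ge\delta^2/(2\sigma)$. The supremum defining $W(\delta)$ is $(\delta/\sqrt n)$-Lipschitz in $\varepsilon$, so this has probability at most $\exp(-cn\delta^2)\le n^{-10}$.

On the exceptional events, \eqref{basic} still gives $\|f-\psi\|_n\le2\sigma\|\varepsilon\|_n$, so they contribute $O(n^{-5})$. Finally, summing over dyadic $h$ in \eqref{Lambda} and using Lemma \ref{lem:G} gives
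\begin{equation}\label{ELambda}
\E\Lambda^2\le\ell L^2 .
\end{equation}
The result follows from Jensen's inequality.
\end{proof}

\section{Lipschitz convex regression with a growing bound}\label{sec:common}

\subsection{A risk bound on every convex body}

\begin{theorem}\label{thm:upper}
In the model \eqref{model} there is a constant $C$ such that, for all large $n$ and all $L\ge L_0$,
\[
\E\sup\{\|f-\psi\|^2\mid f\text{ convex},\ \Lip(f)\le L,\ J(f)\le J(\psi)\}\le Cr_n+(\log n)^Cb_n(L).
\]
In particular, every least squares estimator with bound $L\in[L_0,n^\beta]$ has risk $O(r_n)$ if $\beta<\beta_d$, and is consistent if $\beta<3/(d+1)$.
\end{theorem}
\begin{proof}
On $\mathcal E$, combine \eqref{onOmega} with Theorem \ref{thm:fit} for $\bar L_i=L$. Off $\mathcal E$, use $\sup|f-\psi|\le2\sigma\|\varepsilon\|_n+CL$, which contributes at most $CL^2n^{-10}\le Cb_n(L)$. The last assertions follow from \eqref{bn} and \eqref{beta}.
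\end{proof}

\begin{remark}\label{rem:uniform}
The supremum is inside the expectation. The theorem therefore covers any data-dependent bounds $L_i\in[L_0,L]$ in \eqref{QP}, including a common bound chosen from this interval by cross-validation. It also covers any additional shape constraint that $\psi$ satisfies, such as the monotone and box constraints of \cite{LST}.
\end{remark}

\subsection{Sharpness on curved domains}

The first part of the next proof compares local Gaussian suprema, as in \cite{Ch,KGGS}. Perturbations on disjoint caps were used for minimax lower bounds in \cite{HW}.

\begin{theorem}\label{thm:lower}
Suppose that $\partial\Omega$ is $C^2$ with positive curvature. Let $\psi$ be any Lipschitz convex function, and let $L=n^\beta$ with $\beta>\beta_d$. With probability tending to one, the inequality
\[
\|\hat\psi-\psi\|^2\ge(\log n)^{-C}b_n(L)
\]
holds for every least squares estimator with bound $L$ if $\beta<2/(d+1)$, and for at least one if $\beta\ge2/(d+1)$.
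\end{theorem}
\begin{proof}
Put $A=Lh_n$. At a boundary point, use coordinates $(y,z)$ in which the tangential displacement is $\sqrt h\,y$ and the inward normal displacement is $hz$. At each boundary point, $\Omega$ has inner and outer tangent balls of fixed radii. For small $h$ we therefore have
\[
Q:=\{|y|\le c,\ \tfrac18\le z\le\tfrac14\}\subset\Omega\subset\{|y|^2\le Cz\}.
\]
The cap $\Omega\cap\{z<1\}$ has diameter $O(\sqrt h)$ and probability comparable to $h^{(d+1)/2}$. We fix a family of disjoint caps whose number is comparable to $h^{-(d-1)/2}$.

\emph{Case 1: $\beta<2/(d+1)$.} Choose $h$ so that $Lh=m^{-\kappa}$, where $m=nh^{(d+1)/2}$. Then $h\to0$, $m\to\infty$, and $b:=L^2h^3=h_nA^\gamma$ is comparable to $b_n(L)$. Both $r_n$ and $h_nA^2$ are smaller than $b$ by a power of $n$.

We first construct a function that fits the data better than $\psi$ by $cb$. Let $\eta=1$ for $d\le4$ and $\eta=m^{-1/d}$ for $d\ge5$. In each $Q$ place at least $c\eta^{-d}$ disjoint balls of radius $c\eta$. On each ball take a smooth bump $\varphi_j\ge0$ which is at least $c\eta^2$ on the concentric ball of half the radius, and whose value, gradient and Hessian have norm at most one. Let $s_j$ be the sign of $\sum_i\varepsilon_i\varphi_j(X_i)$. On each cap define
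\[
u=\Big(\tfrac12-z+c_2\Big[|y|^2+z^2+\sum_js_j\varphi_j\Big]\Big)_+,
\]
where $c_2$ is so small that $c_2$ times the bracket has absolute value at most $1/8$. Set $u=0$ outside the caps. This function is convex on each cap and vanishes for $z\ge5/8$, so it is convex on $\Omega$. On $Q$ the positive part has no effect. For a small constant $\alpha$, the function $f=\psi+\alpha Lhu$ is convex and $L$-Lipschitz. On $\mathcal E$ it satisfies $\|f-\psi\|_n^2\le C\alpha^2b$.

Since $m\eta^d\ge1$, we have $\E|\sum_i\varepsilon_i\varphi_j(X_i)|\ge c\eta^2(m\eta^d)^{1/2}$. The bumps in one cap thus contribute at least $cm^{1-\kappa}$ in expectation to $nZ(u)$, and the rest of $u$ contributes a centered term. Hence $\E Z(u)\ge chm^{-\kappa}$, that is, $\E Z(f-\psi)\ge c\alpha b$. Deleting observation $i$ changes $nZ(u)$ by at most $C|\varepsilon_i|$, and only if $X_i$ lies in a cap. The Efron--Stein inequality gives $\operatorname{Var}Z(f-\psi)\le Cb/n=o(b^2)$. For small fixed $\alpha$, \eqref{basic} shows that $J(\psi)-J(f)\ge cb$ with probability tending to one. Every least squares estimator then satisfies $Z(\hat\psi-\psi)\ge cb$.

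Now take $\bar L_i=L$. By \eqref{ELambda}, $\Lambda\le\ell L$ with probability tending to one. Let $\delta^2=b(\log n)^{-C_1}$ with $C_1$ large. Proposition \ref{prop:noise} gives
\[
W(\delta)\le W_0(\delta)+\ell b(\delta^2/b)^{(1-\zeta)/2}=o(b).
\]
By Markov's inequality, with probability tending to one every least squares estimator has $\|\hat\psi-\psi\|_n>\delta$.

It remains to pass to the population norm. The inner tangent balls give $|S_{\sqrt\rho}(x)|\ge c\rho(x)^{(d+1)/2}$, so $G\supset\{\rho\ge\bar h\}$ with $\bar h=Cv^{2/(d+1)}$. Move each $X_i$ with $\rho_i<\bar h$ to $(1-\bar h)X_i$. This changes the empirical norm of $\hat\psi-\psi$ by at most $CL\bar h^{3/2}$. The new empirical measure $\nu'$ is supported on $G$ and satisfies the upper bound in \eqref{E1}, with a larger constant. Apply Lemma \ref{lem:max} with $\nu=P$, taking $D=\sqrt\rho$ at depths below $n^{-1/d}$ and $D=D_1$ elsewhere. Using $e_D\le2L_0D$ and \eqref{E2}, we get
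\[
\|\hat\psi-\psi\|_n^2\le C\|\hat\psi-\psi\|^2+\ell(n^{-2/d}+h_nA^2).
\]
The last term is $o(\delta^2)$, which proves the first assertion.

\emph{Case 2: $\beta\ge2/(d+1)$.} Now $A\ge1$, and we take $h=h_n$. Each cap is free of design points with probability at least $c$, and these events are pairwise negatively correlated. So with probability tending to one at least $cnh_n$ caps are empty.

Let $f$ be a least squares estimator, and let $\alpha$ be a small constant. In an empty cap, let $x_0$ be the center of $Q$. If $\int_Q(f-\psi)^2dP\ge\alpha^2A^2/n$, leave the cap alone. Otherwise Lemma \ref{lem:local} gives $|f-\psi(x_0)|\le C(\alpha A+\sqrt h)$ on a ball of fixed radius about $x_0$ in the $(y,z)$ coordinates. In these coordinates, a subgradient of $f$ at $x_0$ obeys a bound of the same order. Since $|y|\le C\sqrt z$, it follows that
\[
f\ge\psi(x_0)-C(\alpha A+\sqrt h)z\ge\psi(x_0)+A(\tfrac12-z)\qquad\text{on }\Omega\cap\{z\ge1\}.
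\]
The affine function on the right has slope $L$ in the original coordinates, and exceeds $\psi$ by at least $A/8$ on $Q$.

Let $\hat\psi$ be the maximum of $f$ and all these affine functions. It is convex and $L$-Lipschitz, and it differs from $f$ only in the corresponding empty caps. Hence it is a least squares estimator. Each empty cap contributes at least $cA^2/n$ to its loss, for a total of at least $ch_nA^2\ge cb_n(L)$.
\end{proof}

\section{Sharp thresholds for the nearest neighbor rule}\label{sec:rule}

We now let $\hat\psi$ come from any optimal solution of \eqref{QP} with the bounds \eqref{rule}, where $k$ is fixed. For even $k$ the median is the average of the two middle values. The rule in \cite{LST} also allows the $\ell_1$ and $\ell_\infty$ norms, which changes only the constants below. Put $w=\lfloor k/2\rfloor+1$. Let $\tilde r_n=r_n$ for $d\ne4$ and $\tilde r_n=(\log n)^Cn^{-1/2}$ for $d=4$.

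\begin{theorem}\label{thm:rule}
Consider the model \eqref{model} on an arbitrary convex body.\\
(1) If $k\ge2d$, then $\|\hat\psi-\psi\|^2=O_{\Prb}(\tilde r_n)$ and $\E\|\hat\psi-\psi\|^2\le C(\tilde r_n+n^{1-w/d})$.\\
(2) For every $k\ge1$ and every nonconstant $\psi$, there is $c_\psi>0$ such that
\[
\Prb\{\|\hat\psi-\psi\|^2\ge c_\psi\}\ge(1-o(1))\{1-\exp(-c_\psi n^{1-w/d})\}.
\]
Consequently, at every nonconstant $\psi$, the estimator is inconsistent for $k<2d$, has risk of exact order $n^{-1/d}$ for $k\in\{2d,2d+1\}$, and has risk $O(\tilde r_n)$ for $k\ge2d+2$.
\end{theorem}
\begin{proof}
Let $T_i$ be the $w$th smallest of the $k$ quotients in \eqref{rule}, so that $T_i/2\le L_i\le T_i$. Let $\Delta_{i,j}$ be the distance from $X_i$ to its $j$th nearest neighbor, and put $q=k-w+1=\lceil k/2\rceil$. Binomial tail bounds give
\begin{equation}\label{nn}
\Prb(\Delta_{i,q}\le t\mid X_i)\le(Cnt^d)^q,\qquad\Prb(\Delta_{i,k}>t)\le C\exp(-cnt^d).
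\end{equation}
Call $X_i$ \emph{isolated} if $\Delta_{i,1}\ge n^{-1/d}$.

\emph{Proof of (1).} Here $w\ge d+1$ and $q\ge d$. If $L_i<L_0$, then $w$ neighbors satisfy $|Y_j-Y_i|\le2L_0\Delta_{i,k}$. Given the design and $Y_i$, this has probability at most $C\Delta_{i,k}^w$. By \eqref{nn},
\begin{equation}\label{small}
\Prb(\min_iL_i<L_0)\le Cn^{1-w/d}.
\end{equation}
Outside this event $\psi$ gives a feasible point of \eqref{QP}, so $J(\hat\psi)\le J(\psi)$.

Let $\mathcal E'$ be the event that $\mathcal E$ holds, $\max_i|Y_i|\le\log n$, $\|Y\|_n\le C$, and every ball of radius $v^{1/d}$ inside $\Omega$ contains an isolated point. Then $\Prb(\mathcal E')\ge1-2n^{-10}$. To check the last condition, it suffices to consider $O(n)$ fixed balls of radius $v^{1/d}/2$. Each contains $c\log^2n$ disjoint balls of radius $2n^{-1/d}$. In a Poisson sample of mean size $n$, each small ball independently has probability at least $c$ of containing exactly one point, with that point within $n^{-1/d}$ of the center. Conditioning on sample size $n$ costs a factor $C\sqrt n$. The failure probability is thus at most $Cn^{3/2}\exp(-c\log^2n)$.

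The $w$ farthest of the $k$ neighbors are at distance at least $\Delta_{i,q}$. On $\mathcal E'$ we therefore have
\[
L_i\le\bar L_i:=L_0+2(\log n)/\Delta_{i,q},
\]
and so $\hat\psi\in\mathcal F$. Put $L=n^{1/d}\log n$. By \eqref{nn},
\begin{equation}\label{tail}
\Prb(\bar L_i>tL\mid X_i)\le Ct^{-d^2},\qquad t\ge1 .
\end{equation}
In particular $\E[\bar L_i^2\mid X_i]\le CL^2$. Recall that $1/d\le\beta_d$, with strict inequality for $d\ne4$. Theorem \ref{thm:fit} gives
\begin{equation}\label{insample}
\E\big[\|\hat\psi-\psi\|_n^2;\ \mathcal E',\ \min_iL_i\ge L_0\big]\le C\tilde r_n .
\end{equation}

Next we bound $\Lip(\hat\psi)\le\max_i|\hat\xi_i|$ on $\mathcal E'$. Suppose that $\rho_i\ge3v^{1/d}/r$ and $\hat\xi_i\ne0$. The ball of radius $v^{1/d}$ about $X_i+2v^{1/d}\hat\xi_i/|\hat\xi_i|$ contains an isolated point $X_j$. The constraints of \eqref{QP} give
\[
v^{1/d}|\hat\xi_i|\le\langle\hat\xi_i,X_j-X_i\rangle\le\langle\hat\xi_j,X_j-X_i\rangle\le Cv^{1/d}L .
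\]
Thus $\Lip(\hat\psi)\le L^*:=CL+\max\{\bar L_i\mid\rho_i<3v^{1/d}/r\}$, where an empty maximum is zero. By \eqref{tail}, the maximum exceeds $tL$ with probability at most $Cnv^{1/d}t^{-d^2}$. Integrating this bound gives
\[
h_n^3\,\E(L^*)^2\le\ell n^{-a_d},\qquad a_d=\frac6{d+1}-\frac2d-\frac{2(d-1)}{d^3}.
\]
We have $a_2=3/4>2/3$ and $a_3=37/54>4/7$. For $d\ge4$ we have $(d+1)(a_d-2/d)>2-6/d>0$. Hence, on $\mathcal E'$, the last term of \eqref{onOmega} contributes $o(r_n)$ in expectation. Together with \eqref{small} and \eqref{insample}, this proves the bound in probability.

For the risk, note that $(\theta,\xi)=0$ is always feasible, so $\|\hat\psi\|_n\le2\|Y\|_n$. By \eqref{onOmega} and \eqref{small}, the event $\mathcal E'\cap\{\min_iL_i<L_0\}$ contributes at most $Cn^{1-w/d}+o(r_n)$. Off $\mathcal E'$, use $\sup|\hat\psi|\le2\sqrt n\|Y\|_n+2R\max_iL_i$. Since $dq>3$, \eqref{nn} gives $\E L_i^3\le Cn^{3/d}$, and hence $\E\sup|\hat\psi-\psi|^3\le Cn^{5/2}$. By H\"older's inequality the complement of $\mathcal E'$ contributes $O(n^{-5/3})$.

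\emph{Proof of (2).} Constants may now depend on $\psi$. Choose an interior point $x_0$, a closed ball $U\subset{\rm int}\,\Omega$ and $a>0$ such that $\psi\ge\psi(x_0)+3a$ on $U$. Suppose that some $X_i\in U$ has $L_i\le a/(2R)$. Then $\hat\psi(x_0)\ge\hat\psi(X_i)-a$, so $|\hat\psi-\psi|(x)\ge a$ for $x=x_0$ or $x=X_i$. Lemma \ref{lem:local}, applied to $\hat\psi-\psi(x)$ on $B(x,t)$, gives $a\le Ct^{-d/2}\|\hat\psi-\psi\|+Ct$. With a small fixed $t$ this yields $\|\hat\psi-\psi\|\ge c$. It remains to show that such an index exists with the stated probability.

The number of isolated points in $U$ has mean at least $cn$, and it changes by at most $C$ when one design point is moved. By the Efron--Stein inequality it is at least $cn$ with probability tending to one. Almost surely, each design point is among the $k$ nearest neighbors of at most $Ck$ others \cite[Corollary 11.1]{DGL}. We can therefore select $cn$ isolated points in $U$ whose sets $\{i\}\cup\mathcal N(i)$ are pairwise disjoint.

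Condition on the design. For each selected $i$, the probability that its $w$ nearest neighbors all satisfy $|Y_j-Y_i|\le an^{-1/d}/(2R)$ is at least $cn^{-w/d}$. In that case $L_i\le T_i\le a/(2R)$. These events are independent, so one of them occurs with probability at least $1-\exp(-cn^{1-w/d})$.

The final assertions correspond to $w\le d$, $w=d+1$ and $w\ge d+2$, since $n^{-2/d}\le\tilde r_n=o(n^{-1/d})$.
\end{proof}

\begin{remark}
The failure for small $k$ is caused by bounds that are too small. A single small $L_i$ forces $X_i$ to be an approximate global minimizer of the fit. This is easy to repair. If every $L_i$ is clipped to $[\log n,n^{1/d}]$, then Remark \ref{rem:uniform} gives risk $O(\tilde r_n)$ for every $k\ge1$. The deterministic choice $L_i=n^{1/d}$ has the same guarantee.
\end{remark}

\section{Conclusion and future work}\label{sec:end}

The subgradient bound in convex regression does not need to estimate the Lipschitz constant. On every convex body it can grow like $n^\beta$ for any $\beta<\beta_d$ without changing the rate, and no larger exponent works on curved bodies. This explains why the rule of Lin, Sun and Toh can succeed although its bounds diverge. With $k\ge2d+2$, one solve of \eqref{QP} attains the known-constant rate, up to logarithms when $d=4$.

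Some questions remain. We have not determined the logarithmic factors at and above $\beta_d$, and this includes the rule \eqref{rule} in dimension four. Our lower bound concerns positively curved domains, and a particular domain may tolerate larger bounds. It would also be useful to treat noise that is heavy-tailed, or whose level $\sigma$ decreases with $n$.

\end{document}
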